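Claude

*Autonomous unpublished manuscript*

UDC 519.856

# ON ESTIMATION OF A LOCAL SOLUTION AND ITS VALUE IN HIGH-DIMENSIONAL PROBLEMS WITH SMOOTH PROBABILITY FUNCTIONS

**1.** Probability functions $v(x)=P\{f(x,\xi)<0\}$, $x\in R^n$, enter stochastic programming in two ways. They are optimized, as in the problem

$$\min_x v(x), \tag{1}$$

or they express reliability requirements, as in the problem

$$\min_x\{f_0(x)\mid v_i(x)\ge\alpha_i,\ i=1,\dots,d\},\qquad v_i(x)=P\{f_i(x,\xi)<0\}. \tag{2}$$

Suppose that the distribution of $\xi$ is known only through $k$ independent realizations. Tamm [1], following Reiss [2], replaced the indicator by a smooth function and asked how well a local solution $x^*$ of (1) can then be recovered. For (2), see [3]. In the binary response model with fixed $n$ and densities of smoothness $\beta$, Horowitz [4, 5] found the optimal rate $k^{-\beta/(2\beta+1)}$. For growing $n$, the Euclidean error was studied in [6, 7].

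Often one wants a single number, such as the optimal value or the optimal level of one variable. In this paper we determine the minimax accuracy of both as a function of $n$ and $k$. We assume the following, with constants that do not depend on the dimensions.

- The function $P\{f(x,\xi)<t\}$ has known Hölder smoothness $\beta+1>2$ in $(x,t)$.
- The function $f$ is smooth in $x$, and its directional derivatives satisfy a moment condition.
- The solution is nondegenerate and lies in a known ball of small fixed radius. In (2), $d$ is fixed, all constraints are active, and the ball also localizes the multipliers.
- The ratio $n/k$ is below a small constant.

No sparsity is assumed. The minimax orders of the errors in probability are as follows.

| Quantity | Order of the error |
|---|---|
| $x^*$ in the Euclidean norm | $r=(n/k)^{\beta/(2\beta+1)}$ |
| one coordinate of $x^*$ | $k^{-\beta/(2\beta+1)}+r^{\beta}$ |
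| the optimal value | $k^{-1/2}+r^{\beta+1}$ |

The first line is essentially known [7]. The other two are the results of this paper, and they are attained in polynomial time. Thus the fixed-dimensional rate for a coordinate is attainable if and only if $n=O(k^{1-1/\beta})$. The rate $k^{-1/2}$ for the optimal value is attainable if and only if $n=O(k^{1-(2\beta+1)/(2\beta^2+2\beta)})$. For $\beta=2$, essentially the smoothness used in [1], the critical dimensions are $k^{1/2}$ and $k^{7/12}$.

If only linear $f$ are admitted, our lower bounds lose at most a logarithmic factor, and the critical dimension for a coordinate remains exact. We do not close this logarithmic gap.

The closest earlier work on one coordinate is [8]. It tests a coefficient of a linear threshold by a first-order correction, given preliminary estimates that are accurate in the $l_1$ norm. Sharp dimension thresholds are known for smooth functionals of a parameter that is itself estimable at the parametric rate [9–11]. For smooth estimating equations, the jackknife is justified up to about $n=k^{2/3}$ [12].

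The results [9–12] do not apply here, because the derivatives of $v$ can be estimated only by trading bias against variance. We therefore use many smoothing constants at once. A finely smoothed derivative is multiplied only by a coarsely smoothed estimate of the solution, and conversely. The main observation is that this pairing preserves the usual relation between bias and variance for all smoothing constants down to $r$.

Several ingredients are borrowed. Taylor polynomials with independent factors are used in [11]. Truncating products of multilevel expansions goes back to Smolyak [13] and appears in the theory of higher-order influence functions [14]. Our recursion with independent copies resembles the multilevel Picard method [15].

**2.** Fix $\beta>1$ and put $m=\lceil\beta\rceil-1$. The norm of a multilinear form is its supremum over Euclidean unit vectors. A function belongs to $\Sigma(L)$ if its derivatives of orders $1,\dots,m+1$ have norms at most $L$, and the last of them is Hölder continuous with exponent $\beta-m$ and constant $L$.

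For a random $j$-linear form $T$ (in particular, a random number, vector or matrix) put

$$\operatorname{sd}(T)=\sup_{|u_1|=\dots=|u_j|=1}\big(\operatorname{var}T[u_1,\dots,u_j]\big)^{1/2}.$$

This is a seminorm. For a random vector $D\in R^N$ put $\nu(D)=(E|D|^2)^{1/2}$, so that $\nu(D)\le|ED|+\sqrt N\operatorname{sd}(D)$.

Fix $M\in C^\infty(R)$ with $M=0$ on $(-\infty,-1]$, $M=1$ on $[1,\infty)$ and $\int t^iM'(t)\,dt=0$ for $i=1,\dots,m$. If $\beta\le2$, it may be a distribution function. From a block of $b$ realizations we form the estimate of [1],

$$\hat v_h(x)=\frac1b\sum_{i=1}^bM\Big(-\frac{f(x,\xi_i)}h\Big),\qquad 0<h\le1 .$$

Let $X\subset R^n$ be open and convex. The letters $C,c$ denote positive constants depending only on $\beta$, $L$, $M$, $d$ and the constant $\mu$ introduced below.

**Lemma 1.** *Suppose that*

A1. *$w(x,t)=P\{f(x,\xi)<t\}$ belongs to $\Sigma(L)$ on $X\times[-1,1]$;*

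A2. *$f$ is $m+1$ times continuously differentiable in $x$, and for $x\in X$, $0<h\le1$, $1\le j\le m+1$ and unit vectors $u_1,\dots,u_j$,*

$$E\,\big|f_x^{(j)}(x,\xi)[u_1,\dots,u_j]\big|^{2m+2}\,1\{|f(x,\xi)|\le h\}\le Lh .$$

*Then for $x\in X$ and $1\le j\le m+1$,*

$$\|E\hat v_h^{(j)}(x)-v^{(j)}(x)\|\le Ch^{\beta+1-j},\qquad \operatorname{sd}\big(\hat v_h^{(j)}(x)\big)\le C(bh)^{-1/2}h^{1-j}. \tag{3}$$

**Proof.** A directional derivative of order $j$ of $M(-f/h)$ is a sum of boundedly many terms. Each is $\pm h^{-p}M^{(p)}(-f/h)$, $1\le p\le j$, multiplied by $p$ directional derivatives of $f$. These terms vanish unless $|f|<h$, and $P\{|f|<h\}\le2Lh$. By A2 and Hölder's inequality, their second moments are at most $Ch^{1-2j}$. This proves the second inequality. It also gives the uniform integrability needed to differentiate under the expectation sign.

By Fubini's theorem, $E\hat v_h(x)=\int M'(t)\,w(x,-ht)\,dt$. Differentiate $j$ times in $x$ and expand in the second argument up to order $m+1-j$. The nonconstant terms integrate to zero, and the remainder is at most $Ch^{\beta+1-j}$. ∎

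The same calculation gives $|E\hat v_h-v|\le Ch^\beta$ and $\operatorname{sd}(\hat v_h)\le Cb^{-1/2}$. For a unit vector $u$ it also gives

$$E|\partial_uM(-f/h)|\le C,\qquad E|\partial_uM(-f/h)|^4\le Ch^{-3}. \tag{4}$$

For example, let $\xi=(\eta,\zeta)$ and $f=\eta-\zeta^Tx$. Then A1 and A2 hold if the conditional densities of $\eta$ given $\zeta$ have bounded Hölder norms of order $\beta$ and $\sup_{|u|=1}E|u^T\zeta|^{2m+2}$ is bounded. The length of $\zeta$ may be of order $\sqrt n$.

**Lemma 2.** *Let $T$ be a random form of order at least $j\ge1$. Let $D^{(1)},\dots,D^{(j)}$ be independent copies of a random vector $D$, independent of $T$. Then the form $T[D^{(1)},\dots,D^{(j)}]$ in the remaining arguments has mean $(ET)[ED,\dots,ED]$, and*

$$\operatorname{sd}\big(T[D^{(1)},\dots,D^{(j)}]\big)\le\operatorname{sd}(T)\,\nu(D)^j+j\,\|ET\|\operatorname{sd}(D)\,\nu(D)^{j-1}. \tag{5}$$

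**Proof.** The formula for the mean follows from independence. The centred form equals

$$(T-ET)[D^{(1)},\dots,D^{(j)}]+\sum_{i=1}^j(ET)[ED,\dots,ED,D^{(i)}-ED,D^{(i+1)},\dots,D^{(j)}].$$

Bound the second moment of each term by conditioning on all factors except the centred one. ∎

**3.** We treat the two problems together. For (1) put $z=x$ and $V=v$. For (2) put

$$z=(x,\lambda),\qquad V(z)=f_0(x)+\sum_{i=1}^d\lambda_i(\alpha_i-v_i(x)).$$

In the second case A1 and A2 are understood to hold for each of $f_1,\dots,f_d$, together with $f_0\in\Sigma(L)$. Let $N\le Cn$ be the dimension of $z$. Let $U$ be a known closed ball of radius at most 1 on which $x\in X$ and $|\lambda|\le L$. Our last assumption is the following.

A3. The ball $U$ contains a point $z^*$ with $V'(z^*)=0$, whose component $x^*$ is a local solution. Moreover, $\|V''(z^*)^{-1}\|\le1/\mu$ and $\|V''(z)-V''(z^*)\|\le\mu/4$ for $z\in U$.

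By A1, the last inequality is automatic when the radius of $U$ is below a constant. The optimal value is $\theta^*=V(z^*)$.

Let $\hat V_h$ be obtained from $V$ by replacing the probability functions by their estimates. By Lemma 1 and the remark after it, (3) holds for $\hat V_h$ and $V$ on $U$.

From now on $n\le c_0k$, where $c_0$ is a sufficiently small constant. Put

$$h_0=(n/k)^{1/(2\beta+1)},\qquad r=h_0^\beta,\qquad h_l=2^{-l}h_0,\qquad\sigma_l=(kh_l)^{-1/2},$$

$$\kappa=\min\{1,(\beta-1)/2\},\qquad\vartheta=h_0^\kappa .$$

Let $l_*$ be the largest $l$ with $h_l\ge r$. For $0\le i\le l\le l_*$ we have

$$h_i^\beta h_{l-i}^\beta=rh_l^\beta,\qquad r\le\sqrt n\,\sigma_l=2^{l/2}r\le\sqrt{rh_0}\le\vartheta,\qquad h_0^{\beta-1}\le\vartheta^2. \tag{6}$$

The sample is divided into blocks of equal size $b$. Their number will depend only on $\beta$, so $b\ge ck$.

We first construct a preliminary solution and an approximate inverse of the Hessian. The two iterations are of known types, cf. [16, 17].

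**Lemma 3.** *Let* A1–A3 *hold.*

1) *From one block one can compute $z_0\in U$ with $E|z_0-z^*|^2\le Cr^2$.*

2) *For any fixed $z_0\in U$, from one block one can compute a random matrix $A$ with*

$$\|EA\|\le C,\qquad\|I-(EA)V''(z_0)\|\le C\vartheta,\qquad\operatorname{sd}(A)\le C\vartheta/\sqrt n. \tag{7}$$

**Proof.** Both iterations make $S=\lceil C_1\log(1/h_0)\rceil$ steps of size $\gamma$ and use the smoothing constant $h_0$. We choose first $\gamma$ small, then $C_1$ large, and then $c_0$ small.

Step $t$ uses two new parts of the block, each of size $\lfloor b/(4(S-t+1)^2)\rfloor$. By (3) and (6), a Hessian estimate $H$ from any part satisfies

$$N\operatorname{sd}(H)^2\le CS^2h_0^{2\beta-2}\le\vartheta^2,\qquad E|Hy|^2\le C|y|^2\quad(y\in R^N). \tag{8}$$

1) Start from the centre $y_0$ of $U$. Let $y_t$ be the projection of $y_{t-1}-\gamma H_tg_t$ onto $U$, where $H_t$ and $g_t$ are independent estimates of $V''(y_{t-1})$ and $V'(y_{t-1})$. Write $e=y_{t-1}-z^*$.

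By A3, both $V'(y_{t-1})$ and $V''(y_{t-1})e$ differ from $V''(z^*)e$ by at most a quarter of its length. Hence

$$e^TV''(y_{t-1})V'(y_{t-1})\ge\tfrac7{16}\mu^2|e|^2.$$

Conditionally on the past, (3) and (8) give

$$|EH_tg_t-V''(y_{t-1})V'(y_{t-1})|\le C(\vartheta|e|+r),\qquad E|H_tg_t|^2\le C\big(|e|^2+(S-t+1)^2r^2\big).$$

The projection does not increase the distance to $z^*$. Therefore

$$E|y_t-z^*|^2\le(1-\gamma\mu^2/2)\,E|y_{t-1}-z^*|^2+C(S-t+1)^2r^2 .$$

Iterating this inequality proves the assertion for $z_0=y_S$.

2) Let $H_t,\tilde H_t$ be independent estimates of $V''(z_0)$. Their common mean $J$ is symmetric and satisfies $\|J-V''(z_0)\|\le C\vartheta$. Thus its singular values lie in $[\mu/2,C]$. Put

$$A_0=0,\qquad A_t=A_{t-1}+\gamma\tilde H_t(I-H_tA_{t-1}),\qquad A=A_S .$$

Then $I-(EA_t)J=(I-\gamma J^2)^t$. This gives $\|EA_t\|\le2/\mu$ and the second inequality in (7). Further,

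$$A_t=(I-\gamma J^2)A_{t-1}+\gamma J+\gamma(\tilde H_t-J)(I-H_tA_{t-1})-\gamma J(H_t-J)A_{t-1}.$$

For a unit vector $u$ we have $\nu(A_{t-1}u)\le C+\sqrt N\operatorname{sd}(A_{t-1})$. By (5) and (8),

$$\operatorname{sd}(A_t)\le(1-\gamma\mu^2/4+C\gamma\vartheta)\operatorname{sd}(A_{t-1})+C\gamma\vartheta/\sqrt N .$$

Since $\vartheta$ is small, the last inequality in (7) follows. ∎

**4.** We now estimate the correction $\delta=z^*-z_0$. All derivatives in this section and the next are taken at $z_0$, and all moments are conditional on $z_0$. Given a block, put

$$T_{j,0}=\hat V^{(j)}_{h_0},\qquad T_{j,i}=\hat V^{(j)}_{h_i}-\hat V^{(j)}_{h_{i-1}}\quad(i\ge1).$$

For $j\le m+1$, (3) gives

$$\|ET_{j,0}\|\le C,\qquad\|ET_{j,i}\|\le Ch_i^{\beta+1-j}\ \ (i\ge1),\qquad\operatorname{sd}(T_{j,i})\le C\sigma_ih_i^{1-j}\ \ (i\ge0). \tag{9}$$

We construct a family of random vectors $D=(D_0,\dots,D_{l_*})$ in rounds, starting from $D=0$. In each round take $m$ independent copies $D^{(1)},\dots,D^{(m)}$ of the current family. Use one new block for the derivative estimates and another for a matrix $A$ satisfying (7). Define

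$$Y_l=\hat V'_{h_l}+\sum_{j=1}^m\frac1{j!}\sum_{i=0}^lT_{j+1,i}\big[D^{(1)}_{l-i},\dots,D^{(j)}_{l-i}\big],\qquad D_l^{\rm new}=D_l^{(1)}-AY_l. \tag{10}$$

This is a Newton-type step for the Taylor polynomial of $V'$, in which level $i$ of a derivative is paired with level $l-i$ of the correction. The number of blocks needed for $q$ rounds depends only on $q$ and $m$.

**Lemma 4.** *Let* A1–A3 *hold and $|\delta|\le Rr$. After $q\ge0$ rounds, for all $l\le l_*$,*

$$|ED_l-\delta|\le C(h_l^\beta+r\vartheta^q),\qquad\operatorname{sd}(D_l)\le C\sigma_l. \tag{11}$$

*If $q\ge1$ and $\hat V'_{h_l}$ is the gradient estimate of the last round, then*

$$\operatorname{sd}\big(D_l+(V'')^{-1}\hat V'_{h_l}\big)\le C\sigma_l(\vartheta+r/h_l). \tag{12}$$

*Here $C$ may also depend on $q$ and $R$.*

**Proof.** For $q=0$, (11) is obvious. Suppose that it holds after $q$ rounds, and put $e_l=ED_l-\delta$. By (6),

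$$|ED_l|\le Cr,\qquad\nu(D_l)\le C2^{l/2}r\le C\sqrt{rh_0}\le C\vartheta. \tag{13}$$

*The mean.* Compute $EY_l$ by Lemma 2, and replace every $ED_{l-i}$ by $\delta$. The sums over $i$ telescope, leaving

$$\sum_{j=0}^m\frac1{j!}\,E\hat V_{h_l}^{(j+1)}[\delta,\dots,\delta].$$

By (3) and Taylor's formula, this differs from $V'(z^*)=0$ by at most

$$C\sum_{j=0}^mh_l^{\beta-j}r^j+Cr^\beta\le Ch_l^\beta .$$

The replacement changes the term $(j,i)$ by at most $C\|ET_{j+1,i}\|\,r^{j-1}|e_{l-i}|$. For $i\ge1$, use $r\le h_i$, (6) and (9) to bound this by

$$Ch_i^{\beta-1}\big(h_{l-i}^\beta+r\vartheta^q\big)=C\Big(\frac r{h_i}\,h_l^\beta+h_i^{\beta-1}r\vartheta^q\Big).$$

Both series in $i\le l$ are geometric, and their sum is at most $C(h_l^\beta+r\vartheta^{q+1})$. For $i=0$, $j\ge2$, the change is at most $Cr|e_l|$. For $i=0$, $j=1$, it equals $(ET_{2,0})e_l=V''e_l+O(\vartheta|e_l|)$. Consequently,

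$$EY_l=V''e_l+O(h_l^\beta+r\vartheta^{q+1}).$$

In particular $|EY_l|\le Cr$. Since $A$ is independent of $Y_l$, (7) gives

$$ED_l^{\rm new}-\delta=\big(I-(EA)V''\big)e_l+O(h_l^\beta+r\vartheta^{q+1})=O(h_l^\beta+r\vartheta^{q+1}).$$

*The variance.* Write $Y_l=\hat V'_{h_l}+V''D_l^{(1)}+Q_l$. Thus $Q_l$ is the double sum in (10) with $T_{2,0}-V''$ in place of $T_{2,0}$. Apply (5) to each of its terms.

By (9) and (13), the first summand in (5) is at most

$$C\sigma_ih_i^{-j}\big(2^{(l-i)/2}r\big)^j=C\sigma_l\,(r/h_l)^j\,2^{-(j+1)(l-i)/2}.$$

The second summand is at most $C\vartheta\sigma_{l-i}=C\vartheta\sigma_l2^{-i/2}$. Here the factor $\vartheta$ comes from the mean of the form when $j=1$, and from (13) when $j\ge2$. Summation gives

$$\operatorname{sd}(Q_l)\le C\sigma_l(\vartheta+r/h_l).$$

Hence $\operatorname{sd}(Y_l)\le C\sigma_l$ and $\nu(Y_l)\le C\sqrt n\,\sigma_l$. Finally,

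$$D_l^{\rm new}+(V'')^{-1}\hat V'_{h_l}=\big(I-(EA)V''\big)\big(D_l^{(1)}+(V'')^{-1}\hat V'_{h_l}\big)-(EA)Q_l-(A-EA)Y_l .$$

By (5) and (7), the first and third terms on the right have $\operatorname{sd}$ at most $C\vartheta\sigma_l$. This proves (12) after $q+1$ rounds. The second inequality in (11) follows, since $r\le h_l$. ∎

From now on we make $q=\lceil\beta(\beta-1)/\kappa\rceil$ rounds. Then $r\vartheta^q\le r^\beta$, and (11) becomes

$$|ED_l-\delta|\le Ch_l^\beta,\qquad\operatorname{sd}(D_l)\le C(kh_l)^{-1/2},\qquad l\le l_* . \tag{14}$$

These are the bias and the standard deviation of a one-dimensional kernel estimate. The dimension enters only through the restriction $h_l\ge r$.

All limits below refer to sequences of problems with common constants in A1–A3.

**Theorem 1.** *Let* A1–A3 *hold, let $n\le c_0k$, and put $\hat z_l=z_0+D_l$. Let $u\in R^N$ be any unit vector.*

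1) *If $l$ is the largest index with $h_l\ge\max\{r,k^{-1/(2\beta+1)}\}$, then for every $\varepsilon>0$,*

$$P\Big\{|u^T(\hat z_l-z^*)|\le C_\varepsilon\Big(k^{-\frac\beta{2\beta+1}}+(n/k)^{\frac{\beta^2}{2\beta+1}}\Big)\Big\}\ge1-\varepsilon .$$

2) *Let $n=o(k^{1-1/\beta})$, and choose $l$ so that $r/h_l\to0$ and $kh_l^{2\beta+1}\to0$. Let $\varsigma^2$ be the conditional variance of $u^T(V'')^{-1}\hat V'_{h_l}$. If $\varsigma/\sigma_l$ is bounded away from zero in probability, then $u^T(\hat z_l-z^*)/\varsigma$ converges in distribution to $N(0,1)$.*

**Proof.** By Lemma 3, there is $R=R(\varepsilon)$ such that $|\delta|\le Rr$ with probability at least $1-\varepsilon/2$. We condition on such a $z_0$.

In case 1) we have $\sigma_l\le h_l^\beta\le C(k^{-\beta/(2\beta+1)}+r^\beta)$. The assertion follows from (14) and Chebyshev's inequality.

In case 2) the required $l$ exists because $r=o(k^{-1/(2\beta+1)})$. By (12) and (14),

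$$u^T(\hat z_l-z^*)=-u^T(V'')^{-1}\big(\hat V'_{h_l}-E\hat V'_{h_l}\big)+o_P(\sigma_l).$$

The main term is a mean of independent identically distributed variables. By (4), its Lyapunov ratio of order four is $O(1/(kh_l))$. This tends to zero, since $kh_l\ge kr\to\infty$. As $\varepsilon$ is arbitrary, the assertion follows. ∎

The estimate does not depend on $u$. One may compute it on $J=O(\log(2n/\varepsilon))$ disjoint parts of the sample and take coordinatewise medians. If $nJ\le ck$, the bound in 1), with $k/J$ in place of $k$, then holds for all coordinates simultaneously.

**5.** We turn to the optimal value. Let $V^{\rm emp}$ be obtained from $V$ by replacing the probabilities by relative frequencies in a new block. Take $l=l_*$, so that $r\le h_l<2r$. With $m+1$ independent copies of the final family $D$ and a new block for the derivatives, put

$$\hat\theta=V^{\rm emp}(z_0)+W,\qquad W=\hat V'_{h_l}\big[D_l^{(1)}\big]+\sum_{j=2}^{m+1}\frac1{j!}\sum_{i=0}^lT_{j,i}\big[D^{(1)}_{l-i},\dots,D^{(j)}_{l-i}\big].$$

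**Theorem 2.** *Let* A1–A3 *hold and $n\le c_0k$.*

1) *For every $\varepsilon>0$,*

$$P\Big\{|\hat\theta-\theta^*|\le C_\varepsilon\Big(k^{-1/2}+(n/k)^{\frac{\beta(\beta+1)}{2\beta+1}}\Big)\Big\}\ge1-\varepsilon .$$

2) *If $n=o(k^{1-(2\beta+1)/(2\beta^2+2\beta)})$, the sample can be divided so that $V^{\rm emp}$ uses $k-o(k)$ realizations and*

$$\hat\theta=V^{\rm emp}(z^*)+o_P(k^{-1/2}).$$

*Consequently, $\sqrt k(\hat\theta-\theta^*)/\varsigma_*$ converges in distribution to $N(0,1)$ whenever $\varsigma_*$ is bounded away from zero. Here $\varsigma_*^2=v(x^*)(1-v(x^*))$ for problem* (1), *and $\varsigma_*^2=\operatorname{var}\sum_i\lambda_i^*1\{f_i(x^*,\xi)<0\}$ for problem* (2).

**Proof.** Again condition on $z_0$ with $|\delta|\le Rr$. We show that

$$|V(z_0)+EW-\theta^*|\le Cr^{\beta+1},\qquad\operatorname{sd}(W)\le C\sqrt{h_0/k}. \tag{15}$$

Replace every $ED_{l-i}$ in $EW$ by $\delta$. After telescoping, (3) and Taylor's formula show that the result differs from $V(z^*)-V(z_0)$ by at most $Cr^{\beta+1}$.

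Since $|E\hat V'_{h_l}|\le Cr$, the replacement changes the linear term by at most $Crh_l^\beta$. The same bound holds for the terms with $j\ge2$, $i=0$. For $j\ge2$, $i\ge1$, the change is at most

$$Ch_i^{\beta+1-j}r^{j-1}h_{l-i}^\beta=Crh_l^\beta\,(r/h_i)^{j-1}.$$

These bounds sum to at most $Cr^{\beta+1}$. This proves the first inequality in (15).

By (5) and (13), the linear term has $\operatorname{sd}$ at most $C\sigma_l\sqrt{rh_0}$. The term $(j,i)$ with $j\ge2$ has $\operatorname{sd}$ at most

$$C\sigma_l\,r\,2^{-(j-1)(l-i)/2}+C\sigma_l\,2^{-i/2}\sqrt{rh_0}.$$

Summing and using $\sigma_l\le(kr)^{-1/2}$, we obtain the second inequality in (15). The estimate $V^{\rm emp}(z_0)$ is unbiased and has variance at most $C/k$. Assertion 1) now follows from Chebyshev's inequality.

For 2), construct $z_0$ and $W$ from $k'$ realizations, with $k'$ replacing $k$ in all parameters. Use the remaining realizations for $V^{\rm emp}$. The condition on $n$ says that $r^{\beta+1}=o(k^{-1/2})$. If $k'/k\to0$ sufficiently slowly, both bounds in (15), formed with $k'$, are therefore $o(k^{-1/2})$.

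Integrate the first inequality of (4) along a segment and let $h\to0$. This gives

$$E\big|1\{f(x,\xi)<0\}-1\{f(x^*,\xi)<0\}\big|\le C|x-x^*|.$$

Hence the centred variable $(V^{\rm emp}-V)(z_0)-(V^{\rm emp}-V)(z^*)$ has variance at most $C|\delta|/k=o(1/k)$. The expansion follows. The limit law is the central limit theorem for bounded variables. ∎

For fixed $\beta$, both estimates require a number of arithmetic operations and of evaluations of the given functions and their derivatives that is polynomial in $n$ and $k$.

**6.** It remains to show that these rates cannot be improved. Consider problem (1) with $\xi=(\eta,\zeta)\in R\times R^n$ and

$$f(x,\xi)=\eta-\zeta^Tx+\phi(x), \tag{16}$$

where $\phi$ is a known function. We call $\psi$ a *lower bound* for a quantity if the following holds. For every estimate based on $k$ realizations, there is a density of $\xi$ satisfying A1–A3 under which the error is at least $\psi$ with probability at least $1/3$.

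**Theorem 3.** *For every $\beta>1$ there are $L,\mu,\rho,c>0$ such that the following holds for $U=\{|x|\le\rho\}$ and all $n\le ck$.*

1) *There is a function $\phi$, depending on $n$ and $k$, for which*

$$c\big(k^{-\beta/(2\beta+1)}+r^\beta\big)\qquad\text{and}\qquad c\big(k^{-1/2}+r^{\beta+1}\big)$$

*are lower bounds for the coordinate $x_1^*$ and for $\theta^*$, respectively.*

2) *For $\phi=0$ the same is true with $r$ replaced by $r/\sqrt\Lambda$, where $\Lambda=\log(e+n^\beta/k^{\beta-1})$. Moreover, $cr$ is a lower bound for $x^*$ in the Euclidean norm.*

3) *For $n\ge2$, the same bounds hold, with suitable constants and a suitable ball, for problems* (2) *with one constraint and a linear cost. In the analogue of* 2) *the function $f_1$ is affine in $x$.*

**Proof.** We use Le Cam's two-hypothesis argument. Suppose that two mixtures of sample distributions are at total variation distance at most $1/3$, and that the values of a quantity in the two groups are at least $2\psi$ apart. Then $\psi$ is a lower bound.

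In this proof $C$ and $c$ depend only on $\beta$. We first fix $\rho$ small, and then take $n/k$ small. Powers of $\rho$ are absorbed into the constant of the theorem at the end.

*Admissible distributions.* Under the basic distribution, $\eta\sim N(1,1)$ and $\zeta\sim N(0,I_n)$ are independent. All expectations below refer to it. Let $\Phi$ be the standard normal distribution function. For $\phi=0$ we have $v(x)=\Phi(-(1+|x|^2)^{-1/2})$, so $v'(0)=0$ and $v''(0)=\mu_0I$ with $\mu_0=\Phi'(1)$.

Call $\Delta(t,y)$ a *perturbation of scale $h$* if it vanishes for $|t|\ge1$ and

$$|\partial_t^j\Delta|\le C\rho h^{\beta+1-j},\qquad0\le j\le m+2. \tag{17}$$

We take $\Phi(t-1)+\Delta(t,y)$ as the distribution function of $\eta$ given $\zeta=y$, where $\Delta$ is a sum of at most two perturbations. The density ratio is $1+\partial_t\Delta/\Phi'(t-1)$, which is positive for small $\rho$. The derivatives of $\phi$ will also satisfy bounds of the form (17). All scales used tend to zero with $n/k$.

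For such a distribution,

$$w(x,t)=E\big[\Phi(t-1+\zeta^Tx-\phi(x))+\Delta(t+\zeta^Tx-\phi(x),\zeta)\big].$$

Interpolation between $j=m+1$ and $j=m+2$ in (17) bounds the Hölder constants of $\partial_t^{m+1}\Delta$ and $\phi^{(m+1)}$. The moments of $u^T\zeta$, $|u|=1$, do not depend on $n$. Thus the chain rule gives A1. Condition A2 holds because the conditional density of $\eta$ is bounded.

The same formula shows that $\|v''-\mu_0I\|\le C\rho$ on $U$, and that $|v'(0)|/\rho$ is small. Hence $v$ has a unique minimum point $x^*$ on $U$, this point is interior, and A3 holds with $\mu=\mu_0/2$. Integrating $v''$ along a segment gives

$$|\mu_0(x^*-x)+v'(x)|\le C\rho\,|v'(x)|,\qquad x\in U. \tag{18}$$

Fix an even function $a\in C^\infty$, supported in $(-1,1)$, with $0\le a\le1$ and $a=1$ on $[-1/2,1/2]$. Let $e_1$ be the first coordinate vector.

*The terms not involving $n$.* Let $\phi$ vanish near the origin, as it will below. Put $h=k^{-1/(2\beta+1)}$. The perturbation $\rho h^\beta t\,a(t/h)\sin y_1$ gives $v'(0)=\rho h^\beta e^{-1/2}e_1$. By (18), it moves $x_1^*$ by at least $c\rho h^\beta$. The perturbation $-\rho k^{-1/2}a(t)$, of scale $k^{-1/(2\beta+2)}$, lowers $\theta^*$ by at least $\rho k^{-1/2}$.

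In both cases the $\chi^2$ divergence of one observation from the basic distribution is at most $C\rho^2/k$. The samples are therefore at total variation distance at most $C\rho$. This gives the first terms of the bounds. For bounded $n$ it proves all of 1) and 2), so from now on $n$ exceeds a large constant.

*Hiding the solution.* There is a set $\Omega$ of unit vectors orthogonal to $e_1$, of even cardinality $|\Omega|\ge e^{n/20}$, such that $|\omega\pm\omega'|\ge1$ for distinct $\omega,\omega'\in\Omega$. This follows from Hoeffding's inequality for normalized random sign vectors. Consider the perturbations of scale $h_0$

$$\Delta_\omega(t,y)=-\rho r\,t\,a(t/h_0)\sin(\omega^Ty)\,1\{|y_1|\le1\}.$$

Let $\phi=0$. Then $v$ is invariant under the orthogonal map $2\omega\omega^T-I$, and

$$v'(0)=-\rho re^{-1/2}P\{|\zeta_1|\le1\}\,\omega .$$

By uniqueness and (18), the minimum point is $x_\omega=\tau\omega$ with $c\rho r\le\tau\le r$. By rotational symmetry, neither $\tau$ nor the minimal value $\theta_0$ depends on $\omega$.

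Let $G_\omega$ be the likelihood ratio of the sample. Since $kr^2h_0=n$,

$$EG_\omega^2\le(1+C\rho^2r^2h_0)^k\le e^{C\rho^2n}. \tag{19}$$

Group the elements of $\Omega$ into pairs. In each pair assign, at random, one element to $\Omega_+$ and the other to $\Omega_-$. Averaging over the assignments shows that, for one of them,

$$E\Big(\frac2{|\Omega|}\sum_{\Omega_+}G_\omega-\frac2{|\Omega|}\sum_{\Omega_-}G_\omega\Big)^2\le\frac{4e^{C\rho^2n}}{|\Omega|}. \tag{20}$$

The right-hand side is small for small $\rho$ and large $n$. The points $x_\omega$ are at least $\tau$ apart, so the Euclidean lower bound follows.

*Assertion* 1). We use the device of [9, 10] and place a small bump at half of the possible solutions:

$$\phi(x)=\rho\tau^{\beta+1}\sum_{\omega\in\Omega_+}\phi_0\Big(\frac{x-x_\omega}\tau\Big),\qquad\phi_0(y)=(1+y_1)\,a(9|y|^2).$$

The supports are disjoint and avoid the origin, and $\|\phi^{(j)}\|\le C\rho\tau^{\beta+1-j}$. The distributions of $\xi$, and hence (20), are unchanged.

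For $\omega\in\Omega_-$, the function $\phi$ vanishes near $x_\omega$. Thus $x_1^*=0$ and $\theta^*=\theta_0$.

For $\omega\in\Omega_+$ we have $v(x)=w_\omega(x,-\phi(x))$, where $w_\omega$ refers to $\phi=0$. Since $c\le\partial_tw_\omega\le C$ near the origin,

$$v(x_\omega)\le\theta_0-c\rho\tau^{\beta+1},\qquad v'(x_\omega)=-\rho\tau^\beta\big(\partial_tw_\omega\,e_1+O(\tau)\big).$$

Thus $\theta^*\le\theta_0-c\rho\tau^{\beta+1}$, and (18) gives $|x_1^*|\ge c\rho\tau^\beta$. Together with (20), this proves 1).

*Assertion* 2). Now $\phi=0$, and the bump has to be hidden in the distribution. Note that $\Lambda=\log(e+kr^{2\beta+1})$. Put $h=\tau/\sqrt{2\Lambda}\le r$, and add to $\Delta_\omega$ the perturbation of scale $h$

$$\Gamma_\omega(t,y)=-\rho h^{\beta+1}a(t/r)\cos\Big(\frac{t-y^Tx_\omega}h+\frac\pi4\Big)1\{y_1>1\}.$$

It adds $g(x)=E\,\Gamma_\omega(\zeta^Tx,\zeta)$ to $v$. At $x=x_\omega$ the argument of the cosine is $\pi/4$. The variable $\zeta^Tx_\omega/r$ is centred normal, has variance at most 1, and is independent of $\zeta_1$. Since $a'$ is odd, we obtain

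$$g(x_\omega)\le-c\rho h^{\beta+1},\qquad\partial_{x_1}g(x_\omega)\ge c\rho h^\beta,\qquad|g'(x_\omega)|\le C\rho h^\beta .$$

Consequently, under $\Delta_\omega+\Gamma_\omega$ we have $\theta^*\le\theta_0-c\rho h^{\beta+1}$ and, by (18), $|x_1^*|\ge c\rho h^\beta$. Under $\Delta_\omega$ we have $\theta^*=\theta_0$ and $x_1^*=0$. It remains to compare the two uniform mixtures over $\Omega$.

The supports of $\Delta_\omega$ and $\Gamma_\omega$ are disjoint. The new likelihood ratio is therefore $G_\omega B_\omega$, where $B_\omega=\prod_{i\le k}(1+b_\omega(\xi_i))$ and

$$b_\omega(t,y)=\operatorname{Re}\big(\chi(t)e^{-\mathrm i\,y^Tx_\omega/h}\big)1\{y_1>1\},\qquad|\chi(t)|\le C\rho h^\beta1\{|t|\le r\}.$$

Put $\varrho_{\omega\omega'}=E(b_\omega b_{\omega'}\mid\zeta_1>1)$. The normal characteristic function and the inequalities $|x_\omega\pm x_{\omega'}|\ge\tau$ give

$$k|\varrho_{\omega\omega'}|\le C\rho^2kr^{2\beta+1}e^{-\tau^2/(2h^2)}\le C\rho^2\qquad(\omega\ne\omega').$$

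Also $k\varrho_{\omega\omega}\le C\rho^2kr^{2\beta+1}\le C\rho^2n$.

Condition on which observations have $\zeta_1>1$, and on the values of all the others. Then every $G_\omega$ is fixed and every $B_\omega$ has mean 1. The covariance of $B_\omega$ and $B_{\omega'}$ is $(1+\varrho_{\omega\omega'})^{k_1}-1$, where $k_1\le k$ is the number of observations with $\zeta_1>1$. Write $\bar G=|\Omega|^{-1}\sum G_\omega$. The conditional Cauchy–Schwarz inequality and (19) yield

$$E\Big|\frac1{|\Omega|}\sum_\omega G_\omega(B_\omega-1)\Big|\le E\Big(C\rho^2\bar G^2+\frac{e^{C\rho^2n}}{|\Omega|^2}\sum_\omega G_\omega^2\Big)^{1/2}\le C\rho+\frac{e^{C\rho^2n}}{|\Omega|^{1/2}} .$$

This is small for small $\rho$ and large $n$, which proves 2).

*Assertion* 3). Add a variable $x_{n+1}$, an independent fair coin and an independent $\eta'\sim N(0,1)$. According to the coin, let $f_1$ equal either $-f(x,\xi)$, with $f$ from (16), or $\eta'-x_{n+1}$. Minimize $x_{n+1}$ subject to $P\{f_1<0\}\ge1/2$.

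The constraint means $\Phi(x_{n+1})\ge v(x)$, so the solution is $(x^*,\Phi^{-1}(\theta^*))$. Conditions A1 and A2 are inherited, and

$$V=x_{n+1}+\tfrac12\lambda\big(v(x)-\Phi(x_{n+1})\big).$$

Consider the ball of radius $\rho$ about $(0,-1,2/\mu_0)$. It contains the stationary point when $n/k$ is small. On this ball, $V''$ is within $C\rho$ of the direct sum of $I_n$ and a fixed invertible $2\times2$ matrix. Hence A3 holds. The added observations carry no information about the distribution of $\xi$, so all the lower bounds carry over. ∎

Lemma 3 and Theorems 1–3 establish the table and the two critical dimensions stated in Section 1. For linear $f$, the ratio of $(r/\sqrt\Lambda)^\beta$ to $k^{-\beta/(2\beta+1)}$ tends to infinity whenever $n/k^{1-1/\beta}\to\infty$. The first critical dimension is therefore exact in the linear case as well.

In the problems of Theorem 3, part 2), the function $v$ is strongly convex on $U$. Hence no rule for choosing $\hat x\in U$ guarantees that $v(\hat x)-\theta^*$ is of smaller order than $r^2$. When $r\to0$ and $r^2\sqrt k\to\infty$, the optimal value can thus be estimated more accurately than it can be attained.

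## REFERENCES

1. *Tamm, E.* On statistical estimation of a probability function. Proc. Estonian Acad. Sci. Phys. Math., 1992, 41, 4, 248–252.
2. *Reiss, R.-D.* Scand. J. Statist., 1981, 8, 116–119.
3. *Peña-Ordieres, A., Luedtke, J. R., Wächter, A.* Solving chance-constrained problems via a smooth sample-based nonlinear approximation. arXiv:1905.07377.
4. *Horowitz, J. L.* Econometrica, 1992, 60, 505–531.
5. *Horowitz, J. L.* Econometric Theory, 1993, 9, 1–18.
6. *Mukherjee, D., Banerjee, M., Ritov, Y.* Optimal linear discriminators for the discrete choice model in growing dimensions. arXiv:1903.10063.
7. *Feng, H., Ning, Y., Zhao, J.* Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. arXiv:1905.10888.
8. *Feng, H., Duan, J., Ning, Y., Zhao, J.* Test of significance for high-dimensional thresholds with application to individualized minimal clinically important difference. arXiv:2108.04306.
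9. *Ibragimov, I. A., Nemirovskii, A. S., Khas'minskii, R. Z.* Theory Probab. Appl., 1987, 31, 391–406.
10. *Nemirovski, A.* Topics in non-parametric statistics. In: Lecture Notes in Math., 1738. Springer, 2000.
11. *Koltchinskii, V., Li, M.* Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
12. *Lin, L., Su, F., Mou, W., Ding, P., Wainwright, M. J.* When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
13. *Smolyak, S. A.* Dokl. Akad. Nauk SSSR, 1963, 148, 1042–1045.
14. *Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., van der Vaart, A.* Higher order estimating equations for high-dimensional models. arXiv:1512.02174.
15. *E, W., Hutzenthaler, M., Jentzen, A., Kruse, T.* J. Sci. Comput., 2019, 79, 1534–1571.
16. *Loizou, N. et al.* Stochastic Hamiltonian gradient methods for smooth games. Proc. ICML, 2020.
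17. *Agarwal, N., Bullins, B., Hazan, E.* Second-order stochastic optimization for machine learning in linear time. J. Mach. Learn. Res., 2017, 18.

## SUMMARY

We consider $n$-dimensional problems with a probability objective or a fixed number of active probability constraints, given $k\ge Cn$ observations. The distribution functions have known Hölder smoothness $\beta+1>2$. The defining functions are smooth and satisfy a moment condition, and a fixed neighbourhood of a nondegenerate solution and its multipliers is known. The minimax error is of order $k^{-\beta/(2\beta+1)}+(n/k)^{\beta^2/(2\beta+1)}$ for a coordinate of the solution, and of order $k^{-1/2}+(n/k)^{\beta(\beta+1)/(2\beta+1)}$ for the optimal value. Both rates are attained in polynomial time by combining kernel estimates with different smoothing constants. For linear defining functions the lower bounds hold up to a logarithmic factor.
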